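# The Price of Agreement

Claude

*Autonomous unpublished manuscript*

*labeled examples against weak-learner calls*

## Abstract

Leskes showed that forcing several boosted ensembles to agree on unlabeled examples can save labeled ones, and asked what this costs in convergence speed. We determine the cost. Assume that the convex hulls of $L$ hypothesis spaces share a function of margin $\gamma$, that unlabeled examples are unlimited, and that each of the $L$ learners achieves a fixed fraction of the best edge and is called $T$ times.

Suppose the $\nu$-intersection of the hulls has Rademacher complexity at most $\sqrt{k/n}$ for all $n$. For fixed $L$ and $[-1,1]$-valued hypotheses, the worst-case number of labels needed for error $1/10$ is
$$\Theta\left(\frac{k}{\gamma^2\min\{1,\nu T\}}\right),$$
provided $k$ and $\gamma^2T$ exceed a constant. We also show that agreement, unlike training error, cannot be boosted at an exponential rate. Let the spaces be binary, of VC dimension at most $d$ with $d\ge C\ln(LT/\gamma)$, and let $\alpha=\min\{1,d/(\gamma^2n)\}$ for $n$ labels. Accurate classifiers, each built from its own learner's hypotheses, then disagree in the worst case with probability $\Omega(\alpha\min\{1,\sqrt{\ln L/(\gamma^2T)}\})$. A new algorithm matches this up to a factor $O(\sqrt{\ln(2/\alpha)})$ and an exponentially decaying term. Both lower bounds hold for exact learners and arbitrary aggregation rules.

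## Chapter 1. Introduction

Picture two clerks who must sort the same mail. They have been shown a few correctly sorted letters, and each has an adviser who, given any pile, supplies a rule of thumb that works well on it. The advisers think in different ways. If the clerks arrive at the same sorting of the whole mail room, it is therefore unlikely to be an accident of the few letters they were shown. But advisers charge by the question, and a sorting that both could endorse is of no use until it has been found.

This is the situation studied by Leskes [1, 2]. He bounds the error of agreeing classifiers through the Rademacher complexity of the *$\nu$-intersection*: the hypotheses that can be matched in the other spaces up to variance $\nu$. His algorithm, AgreementBoost, is proved to reach agreement in the limit. He observes that a larger agreement weight slows it down, leaves the exact trade-off open, and suggests that varying the weight might help.

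We show that the slowdown is inherent in the task. Under the assumptions in the abstract, we prove three results.

1. **Labels against calls.** The full saving promised by the $\nu$-intersection takes order $1/\nu$ calls. With fewer, the product of labels and calls must be of order $k/(\gamma^2\nu)$, and this is attainable (Corollary 12). The sharp dependence on $\gamma$ in the lower bound uses a real-valued hypothesis. The dependence on $k,\nu,T$ holds for binary spaces as well.
2. **Disagreement against calls.** For small $\alpha$, disagreement $O(\alpha)$ follows from accuracy and costs $O(\gamma^{-2}\ln(L/\alpha))$ calls per learner. Disagreement $\varepsilon\ll\alpha$ costs $\Omega(\gamma^{-2}(\alpha/\varepsilon)^2\ln L)$, when $d$ is at least a logarithm of these parameters (Theorems 9 and 13).
3. **The agreement weight.** For binary spaces, fixed $L$ and the logistic cost, AgreementBoost with normalized weight $\kappa\ge1$ needs $\Theta(\kappa/\gamma^2)$ rounds in the worst case to bring 99% of its margins to 1. For fixed $\gamma$, it attains the optimal trade-off of the first result (Theorem 14 and Corollary 15).

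### 1.1 Agreement in earlier work

The use of agreement goes back to co-training [3] and CoBoost [4]. Later analyses, such as [5], count examples and take the agreeing hypotheses as given. Braun, Pokutta and Weismantel [6] bring two intersecting convex sets within squared distance $O(1/T)$ using $T$ linear optimizations. Eaton et al. [7] obtain the same rate for independent runs of gradient boosting. These results concern real values, and do not bound the number of labels from below.

Closest to our first result is the work of Dughmi and Pour [8]. In a different model, they show that a label saving due to unlabeled data is unavailable to learners making polynomially many ERM calls. Our result is a tight trade-off for every number of calls beyond order $\gamma^{-2}$.

The quadratic price in our second result comes from the coin problem of Impagliazzo et al. [9]. Hopkins, Impagliazzo and Ye [10] use that problem, and random thresholds, for approximate replicability. There the obstacle is that two runs see different samples. Here a single algorithm sees everything that all learners return, and perfectly agreeing, perfectly accurate ensembles exist.

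### 1.2 Boosting

Freund [11] showed that order $\gamma^{-2}\ln(1/\varepsilon)$ calls are necessary and sufficient for error $\varepsilon$. His lower bound uses random, slightly biased hypotheses, and Karbasi and Larsen [12] hide a target behind such hypotheses. We borrow this idea, but our learners must always return a best hypothesis. The optimal error of supervised boosting is of order $d/(\gamma^2n)$ [13]. We reach it by the majority-of-five argument of Høgsgaard, Larsen and Mathiasen [14], which builds on [15], and we extend that argument from error to disagreement.

## Chapter 2. The Price of Agreement

In this chapter we fix the model and prove the two lower bounds. Learners are indexed by superscripts, and a bar denotes an average over the learners. The positive constants $c,C$ may change from line to line.

### 2.1 Preliminaries

Let $P$ be a distribution on a finite set $\mathcal X$, and let $y:\mathcal X\to\{\pm1\}$ be a labeling. The sample $S=\{(x_j,y_j)\}_{j=1}^n$ consists of independent draws from $P$ with their labels.

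**Definition 1.** The *Rademacher complexity* of a class $F$ is
$$R_n(F)=\mathbf E\sup_{g\in F}\Big|\frac2n\sum_{j=1}^n\sigma_jg(x_j)\Big|,$$
where the $\sigma_j$ are independent uniform signs. We write $\hat L^\theta(g)$ for the fraction of $S$ with $y_jg(x_j)<\theta$.

The following is the usual margin bound [16], restricted to a subset.

**Lemma 2.** *Fix $A\subseteq\mathcal X$ and $\theta>0$. If $g\in\operatorname{conv}F$ is chosen depending on $S$, then*
$$\mathbf E\,P(x\in A,\ y(x)g(x)\le\theta)\le\mathbf E\,\hat L^{2\theta}(g)+R_n(\mathbf 1_AF)/\theta .$$

*Proof.* Let $r$ equal 1 below $\theta$, equal 0 above $2\theta$, and be linear in between. By symmetrization and contraction, the expected supremum over $g$ of the true mean minus the sample mean of $\mathbf 1_A\,r(yg)$ is at most $R_n(\mathbf 1_A\operatorname{conv}F)/\theta$. Taking convex hulls does not change $R_n$. □

For a $\pm1$-valued class $H$ of VC dimension at most $d$, where $d\ge1$, and any $m$ points, $\mathbf E_\sigma\sup_h|\sum_j\sigma_jh(x_j)|\le C\sqrt{dm}$ [17, Theorem 8.3.23 and its proof]. Applied to the sample points in $A$, this gives
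$$R_n(\mathbf 1_AH)\le C\sqrt{dP(A)/n}.\tag{2.1}$$

### 2.2 Formal Settings

**Definition 3.**

1. A *problem* consists of $P$, $y$, and $L\ge2$ finite spaces $H^l\subseteq[-1,1]^{\mathcal X}$, each closed under negation and equipped with a learner. It is *binary* if all hypotheses are $\pm1$-valued.
2. It has *agreeing margin* $\gamma\in(0,1]$ if some $f\in\bigcap_l\operatorname{conv}H^l$ satisfies $y(x)f(x)\ge\gamma$ for all $x$.
3. A *query* is a vector $w\in\mathbb R^{\mathcal X}$, read as weights $|w(x)|$ and pseudo-labels $\operatorname{sign}w(x)$. Put $\langle w,h\rangle=\sum_xw(x)h(x)$. Learner $l$ is *$\delta$-accurate* if it answers with an $h\in H^l$ satisfying $\langle w,h\rangle\ge\delta\max_{h'\in H^l}\langle w,h'\rangle$. It is *exact* if $\delta=1$.
4. A *booster* is a possibly randomized algorithm that receives $S$, $P$ and the numerical parameters. It has access to the spaces only through at most $T$ adaptive queries to each learner. Its computation is unlimited, and it may evaluate returned hypotheses anywhere.

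The assumption on the learners is that of [1, Chapter 4]. Knowing $P$ models an unlimited supply of unlabeled examples.

**Definition 4.** Let $V(x)=\frac1L\sum_l(g^l(x)-\bar g(x))^2$. The *$\nu$-intersection* $I_\nu$ consists of all components of tuples $(g^1,\dots,g^L)\in\prod_l\operatorname{conv}H^l$ with $\mathbf E_PV\le\nu$.

Multiplying a tuple by $s\in[0,1]$ keeps it in the hulls and multiplies $V$ by $s^2$. Hence
$$R_n(I_{\nu'})\le\max\{1,\sqrt{\nu'/\nu}\}\,R_n(I_\nu).\tag{2.2}$$

Both lower bounds surround a common hypothesis with private *decoys*. The next lemma shows that even an exact learner rarely prefers the common one.

**Lemma 5.** *Let $\mu$ be a distribution on a finite set of functions, and let $h_1,\dots,h_N$ be drawn independently from $\mu$. Let $(Z,p)$ be independent of them. Suppose that, given $Z$, the function $p$ has density $\rho_Z$ with respect to $\mu$, and that $\mathbf E_Z\mathbf E_\mu\rho_Z^2\le\Lambda$. An algorithm determined by $Z$ makes at most $Q$ adaptive queries, each answered by the first maximizer of $\langle w,h_i\rangle$. Then the probability that some query satisfies $\langle w,p\rangle>\max_i\langle w,h_i\rangle$ is at most $\sqrt{\Lambda Q/N}$.*

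*Proof.* Suppose first that $p\sim\mu$ is independent of $Z$. Insert $p$ into the list at a uniformly random position $J$. The longer list is i.i.d. and independent of $(J,Z)$. When the algorithm is run on this list, position $J$ is therefore returned with probability at most $Q/(N+1)$. If it is never returned, the run is the same as on the original list, and the stated event does not occur.

In general, the joint law has density $\rho_Z(p)$ with respect to the one just considered. Apply the Cauchy–Schwarz inequality. □

### 2.3 Labeled examples against calls

**Theorem 6.** *For each $L\ge2$ there are $c,C>0$ with the following property. Let $\gamma,\nu\in(0,1]$, $k\ge C$, $T\ge1$ and*
$$n\le\frac{c\,k}{\gamma^2\min\{1,\nu T\}}.$$
*For every booster there is a problem with agreeing margin $\gamma$, exact learners, and $R_m(I_\nu)\le\sqrt{k/m}$ for all $m$, on which its output has expected error at least $1/3$. If $n\le ck/\min\{1,\nu T\}$, the problem can be taken binary.*

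*Proof.* It suffices to treat $\gamma\le1/2$ and $\gamma=1$. The case $\gamma=1$ will give a binary problem, which proves the last sentence and, after decreasing $c$, covers $\gamma>1/2$.

Suppose first that $\nu T>1$. Take $M=\lfloor k/(4\gamma^2)\rfloor$ equally likely points with independent uniform labels, and let every $H^l$ be $\{\pm\gamma\}^{\mathcal X}$. Then $R_m(I_\nu)\le2\gamma\sqrt{M/m}\le\sqrt{k/m}$. The answers reveal nothing about the labels, so $n\le M/3$ forces expected error at least $1/3$.

Now let $\nu T\le1$, and put
$$N=2^{16}L^2T,\qquad B=\Big\lfloor\frac{k}{256L^2\nu N}\Big\rfloor .$$
For $C$ large and $c$ small we have $B\ge1$ and $n\le B/\gamma^2$.

*The problem.* Let $P$ be uniform on $B$ blocks of $M$ points each, where $M$ will tend to infinity. Draw independent uniform labels. Put $f=\gamma y$, and let $f_b$ be its restriction to block $b$. For each $l$ and $b$, draw $N$ independent uniform sign functions $h^l_{b,1},\dots,h^l_{b,N}$ on block $b$. Functions on a block are extended by zero outside it.

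Let $H^l_+$ contain every function that equals, on each block $b$, one of
$$h^l_{b,1},\dots,h^l_{b,N},\ f_b .$$
Put $H^l=H^l_+\cup-H^l_+$. Since $f\in H^l$ for all $l$, the agreeing margin is $\gamma$.

Given $w$, the learner finds maximizers $h_+$ and $h_-$ of $\langle w,\cdot\rangle$ and $\langle-w,\cdot\rangle$ over $H^l_+$. It does so block by block, taking the first maximizer in the displayed order. It returns the better of $h_+$ and $-h_-$, preferring $h_+$ in a tie. This learner is exact.

*The $\nu$-intersection is small.* With probability tending to 1, the following holds on every block: the Gram matrix of $y$ and the $LN$ decoys, under the uniform distribution on the block, has all eigenvalues at least $1/2$. Call such a problem *regular*.

Every $g^l\in\operatorname{conv}H^l$ can be written as
$$g^l=\lambda f+\sum_{b,i}\beta_{b,i}(h^l_{b,i}-f_b),\qquad|\lambda|\le1 .$$
Suppose it belongs to a tuple with $\mathbf E_PV\le\nu$, and take $l'\ne l$. The coefficient of $h^l_{b,i}$ in $g^l-g^{l'}$ is $\beta_{b,i}$. In a regular problem, therefore,
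$$\frac{\|\beta\|_2^2}{2B}\le\mathbf E_P(g^l-g^{l'})^2\le2L\nu .$$
At every point, $\sum_{l,b,i}(h^l_{b,i}-f_b)^2\le4LN$. The Cauchy–Schwarz and Jensen inequalities now give
$$R_m(I_\nu)\le\frac2m\Big(\sqrt m+\sqrt{4L\nu B}\sqrt{4LNm}\Big)=\frac{2+8L\sqrt{\nu BN}}{\sqrt m}\le\sqrt{\frac km}.$$

*Most blocks stay hidden.* Fix a block $b$. In the *modified run*, $f_b$ is deleted from every learner's list for that block. The true run coincides with the modified run unless, for some $l$, the following event $A^l$ occurs: for some query $w$ to learner $l$ in the modified run, and some $w'\in\{w,-w\}$,
$$\langle w',f_b\rangle>\max_i\langle w',h^l_{b,i}\rangle .$$

Given everything else, draw a sign function $p$ on block $b$ with independent coordinates and mean $f_b$. We claim that $Y=\langle w',p-f_b\rangle$ is nonnegative with conditional probability at least $1/12$.

This is clear if $Y=0$ almost surely, as happens for $\gamma=1$. Otherwise $\gamma\le1/2$, and each centered coordinate has kurtosis $(1+3\gamma^2)/(1-\gamma^2)\le3$. Thus $\mathbf EY^4\le3(\mathbf EY^2)^2$, and Hölder's inequality gives $(\mathbf E|Y|)^2\ge\mathbf EY^2/3$. Since $\mathbf EY=0$, we also have $\mathbf E|Y|/2\le\sqrt{\mathbf EY^2\Pr(Y>0)}$. The claim follows.

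Apply the claim to the first $w'$ witnessing $A^l$. It shows that $\Pr(A^l)$ is at most 12 times the probability that $p$ strictly beats all of learner $l$'s decoys on some $w'$.

We bound that probability by Lemma 5, with $\mu$ uniform. Let $Z$ consist of $S$, the booster's coins, all data on the other blocks, and the other learners' decoys on block $b$. The modified run can be simulated from $Z$ with $2T$ queries to learner $l$'s decoys on block $b$. Given $Z$, the density of $p$ is $\prod_x(1+\gamma y(x)p(x))$, taken over the distinct sample points in the block. We may therefore take $\Lambda=(1+\gamma^2/B)^n\le e$. The two runs differ with probability at most
$$12L\sqrt{2eT/N}\le1/8 .$$

The output of the modified run is independent of the unsampled labels in block $b$. Its expected error on that block is thus at least $\frac12(1-n/M)$. Averaging over $b$, the true run has expected error at least $3/8-n/(2M)$. Irregular problems contribute $o(1)$, so for large $M$ some regular problem gives expected error at least $1/3$. □

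### 2.4 Disagreement against calls

We turn from real values to the predicted labels. To exclude the copying of one classifier, each must be made of its own learner's hypotheses.

**Definition 7.** Classifiers $\hat y^1,\dots,\hat y^L$ are *separate* if each $\hat y^l(x)\in\{\pm1\}$ is a function of the values at $x$ of the hypotheses returned by learner $l$. These functions are arbitrary and may be chosen at the end of the run. The *disagreement* is
$$\operatorname{dis}=P\big(\hat y^1(x),\dots,\hat y^L(x)\text{ are not all equal}\big).$$

For $0<a\le1/10$, define a random variable $z$ as follows. It equals each of $\pm1$ with probability $(1-a)/2$, and is uniform on $(-1,1)$ with probability $a$. Given $z$, draw a label of mean $z$ and, for each learner, $N$ *coins* of mean $\gamma z$. All these are conditionally independent signs. Let $\Pi$ be the joint law of the label and the coins.

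**Lemma 8.** *Let $\gamma\le1/3$. Suppose that each $\hat y^l$ is a function of at most $T$ coins of learner $l$, and that $\hat y^1$ has error at most $1/9$ under $\Pi$. Then, under $\Pi$, for an absolute constant $c$,*
$$\operatorname{dis}\ge c\left(\min\{1,Le^{-8\gamma^2T}\}+a\min\Big\{1,\sqrt{\tfrac{\ln L}{\gamma^2T}}\Big\}\right).$$

*Proof.* We may assume $\operatorname{dis}<1/10$. Every classifier then has error below $1/9+1/10<(1-a)/4$. Hence the polynomials $q^l(z)=\Pr(\hat y^l=1\mid z)$ satisfy $q^l(-1)<1/2<q^l(1)$.

For an event $A$ depending on at most $T$ coins, the Cauchy–Schwarz inequality gives
$$\Pr(A\mid z')^2\le\Pr(A\mid z)\Big(1+\frac{\gamma^2(z-z')^2}{1-\gamma^2z^2}\Big)^T\le\Pr(A\mid z)\,e^{2\gamma^2T(z-z')^2}.\tag{2.3}$$

Given $z$, the outputs are independent. At $z=1$, the first output is $+1$ with probability at least $1/2$. By (2.3) with $z'=-1$, each other output is $-1$ with probability at least $e^{-8\gamma^2T}/4$. This yields the first term.

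The median of $q^1(z),\dots,q^L(z)$ is continuous, where for even $L$ we average the two middle values. It therefore equals $1/2$ at some $z_0\in(-1,1)$. Choose two disjoint groups of $\lfloor L/2\rfloor\ge L/3$ learners, with $q^l(z_0)\ge1/2$ in the first and $q^l(z_0)\le1/2$ in the second.

Put $r=\sqrt{\ln L/(2\gamma^2T)}$, and let $|z-z_0|\le r$. By (2.3), each member of the first group outputs $+1$, and each member of the second outputs $-1$, with probability at least $1/(4L)$. The conditional disagreement is thus at least $(1-e^{-1/12})^2$. Such values of $z$ have probability at least $\frac a2\min\{1,r\}$, which yields the second term. □

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/3$, let $d\ge C\ln(LT/\gamma)$ be an integer, and put $\alpha=\min\{1,d/(\gamma^2n)\}$. Consider the binary problems with agreeing margin $\gamma$, exact learners and spaces of VC dimension at most $d$.*

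*Suppose a booster outputs separate classifiers and, on every such problem, $\hat y^1$ has error at most $1/10$ with probability at least $1/2$. Then on some such problem*
$$\mathbf E\operatorname{dis}\ge c\left(\min\{1,Le^{-C\gamma^2T}\}+\alpha\min\Big\{1,\sqrt{\tfrac{\ln L}{\gamma^2T}}\Big\}\right).$$

*Proof.* Increasing $\gamma$ by a factor of at most 2, we may assume $\gamma=1/K$ for an odd $K\ge3$. Put $a=\alpha/10$ and $N=2^{d-2}$. For $C$ large, $N\ge K$.

Let $P$ be uniform on $M$ points. Independently at each $x$, draw $z(x)$, the label $y(x)$ and the coins $h^l_i(x)$ as in the definition of $\Pi$. Also draw $(p_1(x),\dots,p_K(x))$ uniformly among the sign vectors with sum $y(x)$. Put
$$H^l=\{\pm h^l_1,\dots,\pm h^l_N\}\cup\{\pm p_1,\dots,\pm p_K\}.$$
Then $|H^l|\le2^d$, and $\frac1K\sum_sp_s=\gamma y$ lies in every convex hull. Each learner returns the first maximizer in the order $h^l_1,\dots,h^l_N,-h^l_1,\dots,-h^l_N$, followed by the $\pm p_s$.

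Consider the modified run in which all $\pm p_s$ are deleted. The true run differs from it only if some $p_s$ strictly beats all $h^l_i$ on $w$ or $-w$, for some $l$ and some query $w$ to learner $l$ in the modified run.

Fix $s$ and $l$, and condition on the function $z$. Apply Lemma 5 with $Q=2T$ and with $\mu$ the product law of mean $\gamma z$. Let $Z$ consist of $S$, the booster's coins and the other learners' decoys. Given $z$ and $Z$, the coordinates of $p_s$ are independent, with mean $\gamma y(x)$ at sampled points and $\gamma z(x)$ elsewhere.

After averaging over its label, each distinct sampled point multiplies the second moment of the density by
$$1+\frac{\gamma^2(1-z(x)^2)}{1-\gamma^2z(x)^2}\le1+\gamma^2\,\mathbf 1\{|z(x)|<1\}.$$
The second moment therefore averages over $z$ to at most $(1+a\gamma^2)^n\le e^{d/10}$. By Jensen's inequality and a union bound, the runs differ with probability at most
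$$KL\sqrt{2Te^{d/10}/2^{d-2}}\le1/8,$$
provided $C$ is large.

Let $\zeta\le1/90$ be positive and at most half the bound in Lemma 8. The vectors formed by $y(x)$ and all $h^l_i(x)$ are i.i.d. and take finitely many values. For large $M$, with probability at least $7/8$, their distribution under $P$ is within total variation distance $\zeta$ of $\Pi$.

With probability at least $1/2-1/8-1/8=1/4$, three events occur together: the runs coincide, this approximation holds, and $\hat y^1$ has error at most $1/10$. Each $\hat y^l$ then depends on at most $T$ decoys of learner $l$, and $\hat y^1$ has error at most $1/9$ under $\Pi$. Lemma 8 holds for every such choice of classifiers, so the disagreement under $P$ is at least half its bound. Averaging over the random problem completes the proof. □

In these problems all spaces contain the same $K\le1/\gamma$ hypotheses, whose majority is never wrong. The whole difficulty lies in finding them.

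## Chapter 3. The Algorithm

We now present LockstepBoost, which will match the lower bounds. Like AgreementBoost, it adds a margin term to a disagreement term. It differs in that all ensembles take unit steps simultaneously, and both terms change with time. Put $\theta=\delta\gamma$ and
$$\varphi_t(s)=e^{\theta^2t/2-\theta s},\qquad\psi_t(s)=\Big(1+\frac tT\Big)^{-1/2}\exp\frac{s^2}{8(T+t)},$$
$$\chi_t(s)=\frac{\psi_{t+1}(s+2)-\psi_{t+1}(s-2)}4 .$$
The function $\psi_t$ comes from Robbins's method of mixtures [18].

**Algorithm 1** (LockstepBoost)

1. Set $G^l\equiv0$ for all $l$.
2. For $t=0,\dots,T-1$:
   - (a) For all $l$, set $v^l_j=\frac{\sinh\theta}{n}\varphi_{t+1}(y_jG^l(x_j))$ and $u^l(x)=\chi_t(G^l(x)-\bar G(x))$.
   - (b) For all $l$, obtain $h^l$ from learner $l$ with the query
   $$w^l(x)=\sum_{j:\,x_j=x}v^l_jy_j+P(x)\big(\bar u(x)-u^l(x)\big).$$
   - (c) For all $l$, replace $G^l$ by $G^l+h^l$.
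3. Output $g^l=G^l/T$ for all $l$.

The unlabeled parts of the $L$ queries sum to zero. Consequently they cancel on any function common to all the convex hulls.

## Chapter 4. Proof of convergence

Throughout this chapter the problem has agreeing margin $\gamma$, witnessed by $f$, and the learners are $\delta$-accurate.

### 4.1 Matching the lower bounds

**Lemma 10.** *Let $\Delta(x)=\max_l|g^l(x)-\bar g(x)|$. For every sample, the output of Algorithm 1 satisfies*
$$\hat L^{\theta/4}(\bar g)\le2e^{-\theta^2T/4},\qquad\mathbf E_PV\le\frac{32}T,\qquad\mathbf E_P\,e^{T\Delta^2/16}\le3L .$$

*Proof.* The power series shows that $\cosh\theta-\theta\sinh\theta\le1-\theta^2/2\le e^{-\theta^2/2}$. By convexity, for $|r|\le1$,
$$\varphi_{t+1}(s+r)\le\varphi_{t+1}(s)(\cosh\theta-r\sinh\theta)\le\varphi_t(s)+(\theta-r)\,\varphi_{t+1}(s)\sinh\theta .$$
Next, $\psi_t(s)=\mathbf E\,e^{bs-2b^2t}$, where $b$ is a centered Gaussian of variance $1/(4T)$. Since $\cosh2b\le e^{2b^2}$, the mean of $\psi_{t+1}(s+2)$ and $\psi_{t+1}(s-2)$ is at most $\psi_t(s)$. By convexity, for $|r|\le2$,
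$$\psi_{t+1}(s+r)\le\psi_t(s)+r\chi_t(s).$$

After $t$ rounds, define
$$\Phi_t=\sum_l\Big[\frac1n\sum_j\varphi_t(y_jG^l(x_j))+\mathbf E_P\,\psi_t(G^l-\bar G)\Big].$$
The two inequalities, together with $\sum_lu^l(h^l-\bar h)=\sum_l(u^l-\bar u)h^l$, give
$$\Phi_{t+1}-\Phi_t\le\theta\sum_{l,j}v^l_j-\sum_l\langle w^l,h^l\rangle .$$
As $f$ lies in every hull,
$$\sum_l\langle w^l,h^l\rangle\ge\delta\sum_l\langle w^l,f\rangle=\delta\sum_{l,j}v^l_jy_jf(x_j)\ge\theta\sum_{l,j}v^l_j .$$
Hence $\Phi_T\le\Phi_0=2L$.

By Jensen's inequality, the labeled part gives $\frac1n\sum_j\exp(\theta^2T/2-\theta Ty_j\bar g(x_j))\le2$. This proves the first claim. The unlabeled part gives $\sum_l\mathbf E_P\exp(T(g^l-\bar g)^2/16)\le3L$. This proves the third claim and, using $e^s\ge1+s$, the second. □

**Theorem 11.** *For every $\nu>0$, the expected error of $\operatorname{sign}\bar g$ is at most*
$$2e^{-\theta^2T/4}+\frac8\theta\max\Big\{1,\sqrt{\frac{32}{\nu T}}\Big\}R_n(I_\nu).$$

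*Proof.* By Lemma 10, $\bar g\in\operatorname{conv}I_{32/T}$. Apply Lemma 2 with $A=\mathcal X$ and margin $\theta/8$, and then (2.2). □

Together with Theorem 6, this gives the first trade-off.

**Corollary 12.** *Fix $L$ and $\delta$. Let $\gamma,\nu\in(0,1]$, let $k$ exceed a constant depending on $L$, and let $T\ge16/(\delta\gamma)^2$. Consider the problems with agreeing margin $\gamma$, $\delta$-accurate learners, and $R_m(I_\nu)\le\sqrt{k/m}$ for all $m$. The least number of labels with which some booster achieves expected error at most $1/10$ on all of them is*
$$\Theta\left(\frac{k}{\gamma^2\min\{1,\nu T\}}\right).$$

To obtain separate classifiers, take five disjoint parts of $S$, each of size $\lfloor n/5\rfloor$. On each part run Algorithm 1 for $T_0=\lfloor T/5\rfloor$ rounds. For each run draw an independent threshold $\tau$ uniformly from $[-\theta/16,\theta/16]$, and let learner $l$ vote $\operatorname{sign}(g^l-\tau)$. Let $\hat y^l$ be the majority of learner $l$'s five votes.

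**Theorem 13.** *Let the problem be binary, with spaces of VC dimension at most $d$, where $d\ge1$. Let $n,T\ge5$ and $\alpha=\min\{1,d/(\gamma^2n)\}$. For constants $c,C$ depending only on $\delta$, every $\hat y^l$ has expected error at most $C(\alpha+Le^{-c\gamma^2T})$, and*
$$\mathbf E\operatorname{dis}\le C\left(Le^{-c\gamma^2T}+\alpha\min\Big\{1,\sqrt{\tfrac{\ln(L/\alpha)}{\gamma^2T}}\Big\}\right).$$

*Proof.* Call $x$ *bad* in a run if $\min_ly(x)g^l(x)\le\theta/16$. Let $\pi(x)$ be the probability of this event. At a point that is not bad, all $L$ votes of the run are correct. At a bad point, either $y\bar g\le\theta/8$ or $\Delta\ge\theta/16$.

Put $\rho=5L\exp(-\theta^2T_0/4096)$. Apply Lemma 2 and (2.1) to the class $\frac1L\sum_lH^l$, whose complexity is at most the largest complexity of an $H^l$. With Lemma 10 and Markov's inequality, this gives
$$\mathbf E_P[\pi\mathbf 1_A]\le\rho+C\sqrt{\alpha P(A)}$$
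for every fixed $A$. (If $\alpha=1$, the bound is trivial.) Taking $A=\{\pi>s\}$ yields $P(\pi>s)\le C(\alpha+\rho)/s^2$ for $0<s\le1$. Therefore
$$m:=\mathbf E_P\pi^3=\int_0^13s^2P(\pi>s)\,ds\le C(\alpha+\rho).$$
An error or a disagreement at $x$ requires $x$ to be bad in three runs. Each thus has probability at most $10m$. This proves the error bound. It also proves the disagreement bound when $\rho\ge\alpha$, when $m=0$, or when the minimum equals 1.

In the remaining case, $0<m\le\min\{1,C\alpha\}$. Suppose $\hat y^l(x)$ is wrong and $\hat y^{l'}(x)$ is right. Learner $l$ votes wrongly in at least three runs, and in one of these learner $l'$ votes correctly. So one run has unequal votes, and $x$ is bad in two others. There are 30 ways to choose these runs.

Given a run's sample, its votes at $x$ are unequal with probability at most $16\Delta(x)/\theta$, and only if $x$ is bad. Put $W=\mathbf 1\{x\text{ is bad}\}\,\pi(x)^2$. By the independence of the runs,
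$$\mathbf E\operatorname{dis}\le\frac{480}\theta\,\mathbf E[W\Delta],$$
where the last expectation is over $x$ and one run. Now $0\le W\le1$ and $\mathbf EW=m$. Jensen's inequality under the density $W/m$, with Lemma 10, gives
$$\exp\Big(\frac{T_0}{16}\Big(\frac{\mathbf E[W\Delta]}m\Big)^2\Big)\le\frac{3L}m .$$
Hence $\mathbf E[W\Delta]\le4m\sqrt{\ln(3L/m)/T_0}$. The right side increases with $m$ on $(0,1]$, and the result follows. □

When $\alpha$ and $Le^{-c\gamma^2T}$ are below a small constant, this booster meets the accuracy requirement of Theorem 9. The two bounds then differ only in the constants and in $\ln(L/\alpha)$ replacing $\ln L$.

### 4.2 Agreeing is expensive, but how expensive?

We return to AgreementBoost, for binary problems and the cost $er(s)=\ln(1+e^s)$, which is one of the costs allowed in [1]. Let $U$ be its $n_u$ unlabeled examples and $\eta$ its agreement weight. Put $\kappa=\eta n_u/n$. Up to scaling and an additive constant, it minimizes
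$$F=\frac1{Ln}\sum_{l,j}er(-y_jg^l(x_j))+\kappa\,\mathbf E_U\big[er(V)-er(0)\big].$$
It starts from $g^l\equiv0$. In each round the learners are queried in turn with the negative gradient of $F$, and each answer is added to its ensemble by an exact line search. The ensembles are not normalized.

Let $\omega$ be the fraction of pairs $(l,j)$ with $y_jg^l(x_j)<1$.

**Theorem 14.** *Let $\kappa\ge1$.*

1. *At all times $\mathbf E_UV\le2/\kappa$. The step sizes of the first $t$ rounds sum to at most $2L\sqrt{t/\kappa}$.*
2. *At the start of one of the first $t$ rounds, $\omega\le\frac{16L^2}{\delta\gamma}\sqrt{\kappa/t}$.*
3. *If $\frac1n\sum_jy_jh(x_j)\le\gamma_0$ for every hypothesis $h$, then after $t$ rounds $1-\omega\le9\gamma_0\sqrt{t/\kappa}$.*

*For fixed $L$ and $\delta$, the worst-case number of rounds until $\omega\le1/100$ is consequently $\Theta(\kappa/\gamma^2)$.*

*Proof.* The cost starts at $\ln2$, never increases, and is nonnegative. Since $er(V)-er(0)\ge V/2$, the variance bound follows.

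We have
$$\frac{\partial V}{\partial g^l}=\frac2L(g^l-\bar g),\qquad\frac{\partial^2V}{\partial g^l\partial g^{l'}}=\frac2L\Big(\mathbf 1_{l=l'}-\frac1L\Big).$$
Also $1/2\le er'(V)\le1$, $er''\le1/4$ and $2V\,er''(V)\le2Ve^{-V}\le1$. Two estimates follow.

- Consider two directions, each changing one ensemble by a function bounded by 1. The corresponding second derivative of $F$ has absolute value at most $\frac18+\kappa(1+\frac12)\le2\kappa$.
- Along a $\pm1$-valued hypothesis, the second derivative is at least $\kappa/(2L)$.

An exact step of size $a$ thus starts at a slope of absolute value at most $2\kappa a$, and lowers $F$ by at least $\kappa a^2/(4L)$. The squared step sizes sum to at most $4L/\kappa$. The Cauchy–Schwarz inequality over $tL$ steps completes part 1.

For part 2, let $\xi=\frac1{Ln}\sum_{l,j}er'(-y_jg^l(x_j))$ at the start of a round, so that $\omega\le4\xi$. Let $a^1,\dots,a^L$ be that round's steps. Write $D^l$ for minus the derivative of $F$, at the start of the round, when $f$ is added to ensemble $l$. Adding a multiple of $f$ to all ensembles leaves $V$ unchanged, so $\sum_lD^l\ge\gamma\xi$.

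When learner $l$ is queried, the corresponding quantity is at most $2\kappa a^l/\delta$, by $\delta$-accuracy. The earlier steps of the round have changed it by at most $2\kappa\sum_{l'<l}a^{l'}$. Hence
$$\gamma\xi\le\frac{2\kappa L}\delta\sum_la^l .$$
Average over $t$ rounds and apply part 1.

For part 3, note that $er(-s)=\ln2-s/2+\ln\cosh(s/2)$. By part 1, the average margin $s$ over the pairs $(l,j)$ is at most $2\gamma_0\sqrt{t/\kappa}$. Since $F\le\ln2$, the average of $\ln\cosh(s/2)$ is at most $\gamma_0\sqrt{t/\kappa}$. Part 3 follows from $\ln\cosh(1/2)>1/9$.

Finally, choose an odd $K$ with $\gamma\le1/K\le3\gamma$. Let $\mathcal X$ consist of the sign vectors of length $K$ with sum 1, all labeled $+1$, and let $S$ list each of them once. Let every space consist of the coordinates and their negations. The agreeing margin and $\gamma_0$ both equal $1/K$, which proves the last statement. □

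**Corollary 15.** *Fix $L$ and $\delta$. There are $c,C>0$ such that the following holds on binary problems whenever $T\ge C/\gamma^2$. Run AgreementBoost with the logistic cost, with $\mathbf E_U=\mathbf E_P$ and $\kappa=c\gamma^2T$, and stop it before the first round at which $\omega\le1/(20L)$. It makes at most $T$ calls to each learner, and $\operatorname{sign}g^1$ has expected error at most*
$$\frac1{20}+\frac C\gamma\max\Big\{1,\frac1{\sqrt{\nu T}}\Big\}R_n(I_\nu).$$

*Proof.* For small $c$, part 2 of Theorem 14 ensures that it stops in time. Put $b=2L\sqrt{T/\kappa}=O(1/\gamma)$. By part 1, the functions $g^l/b$ lie in the hulls and have variance at most $2/(\kappa b^2)\le1/T$. Moreover, $\hat L^{1/b}(g^1/b)\le1/20$. Apply Lemma 2 and (2.2). □

Compare this with the binary case of Theorem 6. For fixed $L$, $\delta$ and $\gamma$, at error $1/10$, no schedule for $\eta$ and no other booster improves the worst-case number of labels by more than a constant factor.

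## Chapter 5. Summary and Conclusions

The label saving promised by the $\nu$-intersection is paid for in calls. In the worst case, $T$ calls buy the saving of the $(1/T)$-intersection and no more. The predicted labels are also slow to agree: below the supervised error rate, their disagreement decays like $T^{-1/2}$, whatever the aggregation rule, as long as the VC dimension is at least logarithmic in $LT/\gamma$.

Three questions remain.

1. Theorems 9 and 13 differ by a factor $\sqrt{\ln(L/\alpha)/\ln L}$ in their main term. We do not know which is closer to the truth.
2. Theorem 9 says nothing about a fixed VC dimension as $T\to\infty$.
3. For binary spaces, Theorem 6 and Corollary 15 match in $k$, $\nu$ and $T$, but not in $\gamma$.

## Bibliography

[1] B. Leskes: The Value of Agreement, a New Boosting Algorithm. Master thesis, University of Amsterdam, 2005.

[2] B. Leskes and L. Torenvliet: The value of agreement, a new boosting algorithm. *Journal of Computer and System Sciences* 74(4):557–586, 2008.

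[3] A. Blum and T. Mitchell: Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[4] M. Collins and Y. Singer: Unsupervised models for named entity classification. *EMNLP/VLC*, 1999.

[5] D. Rosenberg and P. Bartlett: The Rademacher complexity of co-regularized kernel classes. *AISTATS*, 2007.

[6] G. Braun, S. Pokutta and R. Weismantel: Alternating linear minimization. arXiv:2212.02933.

[7] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta and J. Sorrell: Model agreement via anchoring. arXiv:2602.23360.

[8] S. Dughmi and A. F. Pour: Relatively smart II: tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

[9] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell: Reproducibility in learning. *STOC*, 2022.

[10] M. Hopkins, R. Impagliazzo and C. Ye: Approximate replicability in learning. arXiv:2510.20200.

[11] Y. Freund: Boosting a weak learning algorithm by majority. *Information and Computation* 121(2), 1995.

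[12] A. Karbasi and K. G. Larsen: The impossibility of parallelizing boosting. arXiv:2301.09627.

[13] K. G. Larsen and M. Ritzert: Optimal weak to strong learning. *NeurIPS*, 2022.

[14] M. M. Høgsgaard, K. G. Larsen and M. E. Mathiasen: The many faces of optimal weak-to-strong learning. arXiv:2408.17148.

[15] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy: Majority-of-three: the simplest optimal learner? *COLT*, 2024.

[16] V. Koltchinskii and D. Panchenko: Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30(1), 2002.

[17] R. Vershynin: *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] H. Robbins: Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41(5), 1970.
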